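# Error quantiles in varying-coefficient regression without an intercept: a smoothness threshold set by the additive structure of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies quantiles of the error in the model $Y=r(T)^\top X+\varepsilon$. The index $T\in[0,1]$ has an arbitrary distribution, $r$ is Hölder of order $s<1$, and the error density is Hölder of order $\beta\le1$. Given $T$, the regressor $X$ is quasi-uniform on a bounded open set $S\subset\mathbb R^q$ that stays away from the origin. We attach an integer to $S$, defined through the vanishing signed sums of its points. Suppose that $S$ and its closure have the same integer, and that $q=1$ or the conditional density of $X$ is known. We then find the exact threshold for $s$ above which uniformly $\sqrt n$-consistent estimation is possible and below which it is impossible. The threshold is an explicit function of $\beta$, $q$ and this integer. Above it, we construct an asymptotically linear estimator and an empirical likelihood with a chi-square limit.

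**AMS subject classifications:** Primary 62G05; secondary 62G08, 62G20, 62C20.

**Keywords and phrases:** Estimated constraints, error distribution, minimax lower bound, phase recovery, uniform local asymptotic normality.

## 1. Introduction

Suppose we observe independent copies $Z_1,\dots,Z_n$ of $Z=(T,X,Y)$, where
$$Y=r(T)^\top X+\varepsilon \tag{1.1}$$
and $\varepsilon$ is independent of $(T,X)$. The error has distribution function $F$ and density $f$. The target is $\theta=F^{-1}(\gamma)$ for a given $\gamma\in(0,1)$.

Fix $0<s<1$, $0<\beta\le1$, a large constant $K$, and a nonempty bounded open set $S\subset\mathbb R^q$ whose closure $\bar S$ does not contain the origin. The model $\mathcal Q$ consists of the distributions that meet the following conditions.

**(V1)** $T$ takes values in $[0,1]$. Given $T$, the vector $X$ has a density $g(\cdot\mid T)$ that vanishes outside $S$ and lies between $1/K$ and $K$ on $S$.

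**(V2)** $|r(t)|\le K$ and $|r(t)-r(t')|\le K|t-t'|^s$ on $[0,1]$.

**(V3)** $E\varepsilon=0$, $E\varepsilon^2\le K$, $f\le K$, $f(\theta)\ge1/K$, and $|f(y)-f(y')|\le K|y-y'|^\beta$.

Peng and Schick (2018 [10]) give a theory of empirical likelihood with estimated constraints and apply it to error quantiles. Their application rests on a uniform expansion of the residual distribution function, and on residuals that sum to nearly zero. They note that the second property can fail without an intercept. They then discuss the choice of constraints in a single-index version of (1.1). We ask how smooth $r$ must be in (1.1) for $\sqrt n$-inference about $\theta$ to be possible by any method.

Residual expansions in nonparametric regression go back to Akritas and Van Keilegom (2001 [1]); see also Neumeyer and Van Keilegom (2010 [9]). For a scalar covariate, Müller, Schick and Wefelmeyer (2009 [8]) assume $s>3/2$ and $\beta>1/(2s-1)$. Minimax rates under low smoothness are known for the error variance, see Shen, Gao, Witten and Han (2020 [11]) and Aronow and Lopatto (2026 [4]). Those rates depend on smoothness and dimension. For quantiles in (1.1), the additive structure of $S$ enters as well.

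**Definition 1.1.** A *relation of length $m$* in a set $A\subset\mathbb R^q$ is an identity
$$\sigma_1x_1+\dots+\sigma_mx_m=0,\qquad x_l\in A,\quad\sigma_l\in\{-1,1\},$$
with repetitions allowed. Its *charge* is $\sigma_1+\dots+\sigma_m$. Let $j(A)$ be the least $j$ such that the charges of the relations of length at most $j$ generate the group $\mathbb Z$.

We have $3\le j(\bar S)\le j(S)<\infty$. Indeed, relations of length at most two have even charge because $0\notin\bar S$. For $x\in S$ and large $k$, the points $x$ and $(1+1/k)x$ give a relation of charge one.

The function
$$\Psi_j(s)=j-\frac{j-1}{s}-q\,\frac{1-2\beta s}{1+2s},\qquad s>0,$$
is strictly increasing and has a unique zero $s_j$. Put
$$s^*(j)=\min\{s_j,\ 1/(2\beta)\}\qquad\text{and}\qquad c(T,X)=X^\top E[XX^\top\mid T]^{-1}E[X\mid T].$$
We write $\|\cdot\|$ for the supremum norm.

**Theorem 1.1.** *Suppose $s>s^*(j(S))$, and suppose $q=1$ or $g$ is known. Then there is an estimator $\hat F$ such that $\|\hat F-F\|$ and $\hat\theta-\theta$ are $O_P(n^{-1/2})$ uniformly over $\mathcal Q$, where $\hat\theta=\inf\{y:\hat F(y)\ge\gamma\}$. For each $Q\in\mathcal Q$,*
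$$\sup_y\Big|\hat F(y)-\frac1n\sum_{i=1}^n\big(\mathbf 1[\varepsilon_i\le y]+f(y)c(T_i,X_i)\varepsilon_i\big)\Big|=o_P(n^{-1/2}).\tag{1.2}$$

**Theorem 1.2.** *Suppose $s<s^*(j(\bar S))$ and $K$ is large enough. Then there is an $\eta>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{Q\in\mathcal Q}P_Q\big(|\tilde\theta-\theta|>n^{-1/2+\eta}\big)\ge1/2,$$
*where the infimum is over all estimators. This remains true if $X$ is independent of $T$ with any given density permitted by (V1), and $T$ is required to have a density bounded by 2.*

**Theorem 1.3.** *Under the assumptions of Theorem 1.1, there is an estimated constraint function whose empirical likelihood $\hat{\mathcal R}_n$ satisfies the uniform local expansion (4.1) for each $Q\in\mathcal Q$. In particular, $-2\log\hat{\mathcal R}_n(\theta)$ is asymptotically chi-square with one degree of freedom.*

The two thresholds agree when $j(S)=j(\bar S)$. We have $s_j<1/(2\beta)$ exactly when $\beta<j/(2j-2)$, and $s_j<1$ whenever $q\le3$.

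**Example 1.1.** Let $q=1$ and $S=(1,b)$, with the design otherwise unknown. Suppose $1/(b-1)$ is not an integer, and let $k=\lceil1/(b-1)\rceil$. A relation of positive charge needs at least $k$ minus signs, and there is one with $k$ minus signs and $k+1$ plus signs. Thus $j(S)=j(\bar S)=2k+1$, and
$$s_j=\frac{k+\sqrt{9k^2+4k(1+\beta)}}{4k+2+2\beta}.$$
For $\beta=1/3$ this gives the following thresholds.

| Range of $b$ | $j(S)$ | Threshold for $s$ |
|---|---|---|
| $b>2$ | 3 | 0.718 |
| $3/2<b<2$ | 5 | 0.828 |
| $4/3<b<3/2$ | 7 | 0.876 |

The smoothness needed is therefore a step function of the range of the regressor.

Throughout we use the notation
$$\tau=1/s,\qquad\rho=n^{-1/(2+\tau)},\qquad h=n^{-1/(2+2\beta)},\qquad\alpha=\frac{\tau-2\beta}{\tau+2}.$$
Then $h/\rho=h^\alpha$ and $\Psi_j(s)=j-(j-1)\tau-q\alpha$.

Here is an informal explanation of $\Psi_j$. Estimation at the $\sqrt n$-rate requires the features of $F$ down to width $h$. Ordinary residuals have accuracy $\rho$, so they blur these features when $2\beta s<1$. But if observations with nearly equal indices satisfy a relation, then $\sum\sigma_lY_l\approx\sum\sigma_l\varepsilon_l$, whatever the value of $r$. Changing the phase of a high-frequency component of $f$ by $\varphi$ changes the corresponding phase for this sum by $\varphi$ times the charge. Relations of length $j$ are thus needed to determine the phase.

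There are $h^{-\tau}$ intervals on which $r$ is constant up to $h$. Each has squared signal-to-noise ratio $h^{\tau-1}$ and admits $(\rho/h)^q$ candidate values of $r$. For statistics of order $j$, the total squared signal-to-noise ratio is
$$h^{-\tau}\,h^{j(\tau-1)}\,(h/\rho)^q=h^{-\Psi_j(s)}.$$

Several ingredients come from other problems. Arellano and Bonhomme (2012 [2]) identify error distributions in panels by eliminating individual coefficients. Beran, Feuerverger and Hall (1996 [7]) use tomographic inversion for random coefficients. The role of the first invariant moment that determines a phase is familiar from multi-reference alignment, see Bandeira, Niles-Weed and Rigollet (2020 [5]). Our prior adapts the unpredictable paths of Benjamini, Pemantle and Peres (1998 [6]), which Arias-Castro, Candès, Helgason and Zeitouni (2008 [3]) used for detection bounds. Designs with gaps are used in [11].

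The results have the following limits. We do not treat $s=s^*$, the gap between the thresholds when $j(\bar S)<j(S)$, or the upper bound for unknown $g$ when $q\ge2$. The lower bound uses a density for $T$ that has gaps and depends on $n$. The estimator uses $s$, $\beta$, $K$ and $S$, and we make no claim of efficiency.

Section 2 treats what can be learned from residuals. Section 3 recovers the remaining frequencies and proves Theorem 1.1. Section 4 deals with empirical likelihood, and Section 5 proves Theorem 1.2. We write $a\lesssim b$ for an inequality up to a constant factor. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

## 2. Residual-based estimation

Let $\phi$ be an even Schwartz function with integral one, and set $\phi_v(y)=\phi(y/v)/v$.

**Lemma 2.1.** *Let $s>1/2$. There are residuals $\hat\varepsilon_i$ with empirical distribution function $\tilde F$, and weights $c_i$ depending only on the covariates with $\sum c_i^2\le n$, that have the following properties. Put*
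$$E_n(y)=\frac1n\sum_{i=1}^n\big(\mathbf 1[\varepsilon_i\le y]-F(y)+f(y)c_i\varepsilon_i\big).$$
*Uniformly over $\mathcal Q$, we have $n^{-1}\sum(\hat\varepsilon_i-\varepsilon_i)^2=O_P(\rho^2)$ and, for any sequence $v\to0$,*
$$\|\tilde F-F-E_n\|=O_P(\rho^{1+\beta})+o_P(n^{-1/2}),\tag{2.1}$$
$$\|\tilde F*\phi_v-F*\phi_v-E_n\|=O_P(\rho^2/v)+o_P(n^{-1/2}).\tag{2.2}$$
*For each $Q$, we also have $\max|c_i|=O_P(1)$ and $n^{-1}\sum(c_i-c(T_i,X_i))^2=o_P(1)$.*

*Proof.* By (V1), the eigenvalues of $E[XX^\top\mid T]$ exceed some $2a_0>0$. Split the sample into halves, and split $[0,1]$ into $\lceil\rho^{-\tau}\rceil$ equal intervals.

For each half, estimate $r$ on an interval containing $N$ observations by least squares. Use zero instead if $N=0$ or the Gram matrix has an eigenvalue below $a_0N$. Project the result onto the ball of radius $K$. Given the indices, its mean squared error on that interval is $O((1+N)^{-1}+\rho^2)$. The resulting estimator $\hat r$ therefore satisfies
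$$E\int|\hat r-r|^2\,dP_T\lesssim\rho^{-\tau}/n+\rho^2\lesssim\rho^2 .$$
Using the estimator from the other half, put $\tilde\varepsilon_i=Y_i-\hat r(T_i)^\top X_i=\varepsilon_i+\Delta_i$.

Order each half by $T$, breaking ties by the label $i$. Cut it into consecutive blocks of size between $\log^2n$ and $3\log^2n$. Let $c_i$ be the fitted values from regressing the constant 1 on $X$ within each block. In each block, $\sum(1-c_i)X_i=0$, and both $\sum c_i^2$ and $\sum(1-c_i)^2$ are at most the block size.

It follows that $|\sum(1-c_i)\Delta_i|$ over a block is bounded by a multiple of its size times the oscillation of $r-\hat r$ on it. The block lengths in each half sum to at most one, and $O(\rho^{-\tau})$ blocks meet a jump of $\hat r$. By concavity,
$$\frac1n\Big|\sum_{i=1}^n(1-c_i)\Delta_i\Big|\lesssim(n^{-1}\log^2n)^s+\rho^2\log^2n=o(n^{-1/2}).$$
Set $d=n^{-1}\sum c_i\tilde\varepsilon_i$ and $\hat\varepsilon_i=\tilde\varepsilon_i-d$. Then
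$$\frac1n\sum(d-\Delta_i)=\frac1n\sum c_i\varepsilon_i+o(n^{-1/2}),\qquad\frac1n\sum(d-\Delta_i)^2=O_P(\rho^2).\tag{2.3}$$

Given the other half, consider the centered functions
$$\mathbf 1[\varepsilon+\Delta\le y]-F(y-\Delta)-\mathbf 1[\varepsilon\le y]+F(y),\qquad y\in\mathbb R.$$
They form a bounded class with polynomial uniform covering numbers, and their variances are $O_P(\rho)$. For such a class with variances at most $a^2<1/4$, the expected supremum of the empirical process is $O(a\log^{1/2}(1/a)+n^{-1/2}\log(1/a))$, see [12]. Combining this with the equicontinuity of the error empirical process gives, uniformly in $y$,
$$\tilde F(y)=\frac1n\sum\big(\mathbf 1[\varepsilon_i\le y]-F(y)\big)+\frac1n\sum F(y+d-\Delta_i)+o_P(n^{-1/2}).$$
A Taylor expansion and (2.3) yield (2.1). For (2.2), convolve with $\phi_v$ before expanding. Then use equicontinuity, $\|f*\phi_v-f\|\lesssim v^\beta$ and $\|(F*\phi_v)''\|\lesssim1/v$.

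By Hoeffding's inequality, the block averages of $X$ and $XX^\top$ are uniformly within $o_P(1)$ of the block averages of their conditional means. This bounds $\max|c_i|$. For a bounded measurable function $a$, the average distance between $a(T_i)$ and its block average tends to zero in probability. This is clear for continuous $a$. It extends by approximation in $L_1(P_T)$, because block averaging is a contraction. Applying it to the two conditional means proves the last assertion. ∎

If $2\beta s>1$, then $\rho^{1+\beta}=o(n^{-1/2})$ and we can take $\hat F=\tilde F$. Otherwise we use the residuals only for low frequencies.

## 3. On the recovery of high frequencies

In this section $j=j(S)$, $\alpha\ge0$ and $\Psi_j(s)>0$, and either $g$ is known or $q=1$. Then $j-(j-1)\tau>0$, so that $1<\tau<3/2$. Put
$$v_0=n^{-1/20},\qquad\delta=n^{-1/2-\eta},$$
where $\eta>0$ will be taken small. We write $a\preceq b$ if $a\lesssim n^{C\eta}b$ with $C$ not depending on $\eta$. All bounds are uniform over $\mathcal Q$.

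### 3.1. Frequency bands and an inversion formula

Fix finitely many relations in $S$, of lengths between 2 and $j$, whose charges generate $\mathbb Z$. For such a relation $\sum_{l\le m}\sigma_lx_l=0$, choose smooth densities $\psi_l$ supported in closed balls in $S$, with $\psi_l(x_l)>0$. Set
$$D(\omega)=\int_{\mathbb R^q}\prod_{l=1}^m\Big(\int\psi_l(x)e^{\mathrm i\omega_la^\top x}dx\Big)da .$$
This function is smooth near $\sigma=(\sigma_1,\dots,\sigma_m)$. It equals $(2\pi)^q$ times the density at zero of $\sum\omega_l\xi_l$, where the $\xi_l$ are independent with densities $\psi_l$. The relation gives $D(\sigma)>0$. Hence there are $b\in(1,2)$ and a Schwartz function $\nu$ on $\mathbb R^m$ such that
$$D(\omega)\int e^{\mathrm i\omega^\top z}\nu(z)\,dz=1\quad\text{if }1/b\le\sigma_l\omega_l\le b\text{ for all }l.\tag{3.1}$$
We use the same $b$ for all the chosen relations.

Take $\phi$ with Fourier transform equal to one on $[-1,1]$ and zero outside $[-b,b]$. Let $\Phi(y)=\int_{-\infty}^y\phi$. Then $\Phi(y)-\Phi(y/b)=2\operatorname{Re}k(y)$ for a Schwartz function $k$ with spectrum in $[1/b,b]$. Define
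$$B_v(y)=E\,k((y-\varepsilon)/v).$$
Since $\int k=0$, we have $\|B_v\|\le K_1v^{1+\beta}$ with a known constant $K_1$.

The *scales* are the numbers $v=v_0b^{-1},v_0b^{-2},\dots$, ending with the first one for which $v^{1+\beta}\le\delta$. There are $O(\log n)$ of them, and telescoping gives
$$\Big\|F-F*\phi_{v_0}-2\operatorname{Re}\sum_vB_v\Big\|\lesssim\delta.\tag{3.2}$$

Fix a scale and a relation, and abbreviate $B_v$ by $B$. Let $(k_l,B_l)$ be $(k,B)$ if $\sigma_l=1$, and its complex conjugate otherwise. Put
$$H_l(y,a)=\int\psi_l(x)B_l(y+a^\top x)\,dx .$$
Because its spectrum lies in $[1/(bv),b/v]$, the function $B$ has $p$-th derivative $O(v^{-p}\|B\|)$ and a $p$-fold antiderivative that is $O(v^p\|B\|)$. Integration by parts in $x$ gives, for every $p$,
$$|H_l(y,a)|+v|\nabla_aH_l(y,a)|\lesssim\|B\|(1+|a|/v)^{-p}.\tag{3.3}$$
For $\mathbf y\in\mathbb R^m$ let
$$I(\mathbf y)=v^{-q}\int\prod_{l=1}^mH_l(y_l,a)\,da .$$
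The function $I$ arises from $\prod B_l(y_l)$ by multiplying the component of frequency $\omega/v$ by $D(\omega)$. Thus (3.1) yields
$$\prod_{l=1}^mB_l(y_l)=\int I(\mathbf y+vz)\nu(z)\,dz.\tag{3.4}$$
The integral defining $I$ is unchanged by a translation of $a$. This is what removes the unknown coefficient.

### 3.2. Estimating the products

The number of observations that can be pooled depends on the unknown size of $B$. We therefore work with all *levels* $M=\delta,2\delta,4\delta,\dots$, ending with the first one that is at least $K_1v^{1+\beta}$. Put
$$\lambda=M/\delta,\qquad R=n^\eta\max(\rho,v),\qquad\Theta=(R/v)^qv^{j-(j-1)\tau}.$$
If $g$ is known, set $N_0=1$ and $e=0$. Otherwise set $N_0=\lceil n^{2\eta}R/v\rceil$ and $e=(N_0/n)^s/v$.

**Lemma 3.1.** *There is an $a_1>0$, not depending on $\eta$, such that for all scales and levels*
$$\Theta+\lambda e+\lambda(R/v)e^2\preceq n^{-a_1}.$$

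*Proof.* We have $\lambda\preceq n^{1/2}v^{1+\beta}$ and $h\preceq v\le v_0$. Up to factors $n^{C\eta}$, each term is bounded by a function whose logarithm is convex in $\log v$. It suffices to check $v=h$ and $v=v_0$.

For $\Theta$ the two values are $h^{\Psi_j(s)}$ and $v_0^{j-(j-1)\tau}$, and both exponents are positive.

The other two terms occur only if $q=1$. At $v_0$ they are at most $n^{1/2-s}$. At $h$ the bound on the third term is
$$h^{-\alpha+2s(2+2\beta-\tau-\alpha)}=h^{s(4+6\beta-3\tau)},$$
and the bound on the second is at most its square root. Since $\Psi_3(s)\ge\Psi_j(s)>0$, we have $\tau^2+\tau<3+\beta$. This forces $\tau<4/3+2\beta$, so the last exponent is positive. ∎

For small $\eta$ we may therefore choose an integer multiple $N$ of $N_0$ with
$$N\asymp n(v/\lambda)^\tau .$$

*Preliminary estimates.* Let $N_*=\lceil\rho^{-2}\rceil\lceil\log^2n\rceil$ and divide $[0,1]$ into $\lfloor n/(8N_*)\rfloor$ equal intervals. Discard the intervals with fewer than $N_*$ observations. In each remaining interval, set aside $N_*$ observations. Use them to compute $\lceil\log^2n\rceil$ least squares estimates from disjoint subsamples of equal size, and take their coordinatewise median.

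Given the indices, each estimate has error $O(\rho\log^2n)$ on its interval with probability at least $3/4$. By Hoeffding's inequality, all the medians have errors of this order, except with negligible probability.

*Groups.* Divide $[0,1]$ into $\lfloor n/(8N_0)\rfloor$ equal intervals. Within each, arrange the unused observations in *blocks* of size $N_0$. Next divide $[0,1]$ into $\lfloor n/(8mN)\rfloor$ equal intervals, and assign each block to the interval of its first member. Within each, arrange the blocks in *groups* of $mN$ observations. Split each group into $m$ *parts* of $N/N_0$ blocks.

All these choices use only the indices and labels. Each of the three partitions removes at most $n/8$ observations, so the number of groups is of order $n/N$. The oscillation of $r$ is $O(v/\lambda)$ on a group and $O(ve)$ on a block. Let $\hat a$ be the preliminary estimate at the first member of a group. We may assume that $|\hat a-r(T_i)|\le R/2$ for all its members.

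*Weights.* If $g$ is known, give an observation in part $l$ the weight
$$w_i=\frac{\psi_l(X_i)}{Ng(X_i\mid T_i)}.$$
If $g$ is unknown, then $q=1$. Cover the support of $\psi_l$ by consecutive intervals in $S$ of length $n^\eta/N_0$, arranged in runs of $2p_0$, where $p_0=\lceil1/\eta\rceil$. Except with negligible probability, every interval contains a regressor from every block.

For each block and run, choose one regressor from every second interval. Integrate the Lagrange polynomials for these $p_0$ nodes against $\psi_l$ over the run. This gives a quadrature rule for $\int\psi_lu$ with error $O((n^\eta/N_0)^{p_0}\|u^{(p_0)}\|)$. Let $w_i$ be its weights divided by $N/N_0$, with weight zero for unused points.

In both cases $|w_i|\preceq1/N$ and $\sum|w_i|\lesssim1$ in each part.

*Statistics.* For a group define
$$S_l(a)=\sum_{i\in\text{part }l}w_i\,k_l\Big(\frac{y_l-Y_i+a^\top X_i}{v}\Big),\qquad V=v^{-q}\int_{|a-\hat a|\le R}\prod_{l=1}^mS_l(a)\,da .$$
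Let $\hat I(\mathbf y)$ be the average of $V$ over the groups, and put
$$\hat P(\mathbf y)=\int\hat I(\mathbf y+vz)\nu(z)\,dz .$$
Finally, let $\mathcal Y=\{i/n:i\in\mathbb Z,\ |i|\le n^2\}$.

**Lemma 3.2.** *Let $\eta$ be small enough. With probability tending to one,*
$$\max_{\mathbf y\in\mathcal Y^m}\Big|\hat P(\mathbf y)-\prod_{l=1}^mB_l(y_l)\Big|\le M^{m-1}\delta\log n\tag{3.5}$$
*holds for all chosen relations, all scales, and all levels with $\|B\|\le2M$.*

*Proof.* Condition on the indices and the preliminary estimates. If $g$ is unknown, condition also on the regressors. The parts are then independent. Note that $M^{m-1}\delta=M^m/\lambda$.

*Bias.* The mean of $S_l(a)$ is an average of terms $H_l(y_l,a-r(T_i))$, plus an error $O(Me)$. For known $g$ this is exact. For unknown $g$, replacing $r$ by a constant on each block costs $O(Me)$. The quadrature costs $O(Mn^{-\eta p_0})$, which is smaller.

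Expand the product of the means. By (3.3), the terms that contain an error factor contribute $O(M^m(e+(R/v)e^2))$ to $EV$. In the remaining term, replacing all $r(T_i)$ by one value costs $O(M^m/\lambda)$. Extending the integral to $\mathbb R^q$ has a negligible effect. Lemma 3.1 now gives
$$|EV-I(\mathbf y)|\lesssim M^m/\lambda.\tag{3.6}$$

*Variance.* Let $C_l(a,a')$ be the covariance of $S_l(a)$ and $S_l(a')$. Since $f$ is bounded, $|C_l|\preceq v/N$. If $g$ is unknown, the decay of $k$ and the lower bound on $|X_i|$ give
$$|C_l(a,a')|\preceq(v/N)(1+|a-a'|/v)^{-2}.\tag{3.7}$$
If $g$ is known, we have instead
$$v^{-q}\int|C_l(a,a')|^2\,da'\lesssim(v/N)^2.\tag{3.8}$$
To see this, note that the second moments of the summands contribute $v/N$ times an average of the integrals
$$\iint\frac{\psi_l^2(x)}{g(x\mid T_i)}\,f\big(y_l+(a-r(T_i))^\top x-vz\big)\,k_l(z)\,\overline{k_l\big(z+(a'-a)^\top x/v\big)}\,dx\,dz .$$
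Insert the Fourier representation of the last factor, whose frequencies have modulus between $1/2$ and $2$. Apply Plancherel's theorem in $x$, and Minkowski's inequality in $z$ and the frequency. The products of the means of the summands are handled by (3.3) and $M\lesssim v$. This proves (3.8).

Put $\mu=M^2N/v$. The choice of $N$ and the inequality $\tau<2$ give
$$\mu^{-1}\preceq v^{1-\tau},\qquad\lambda^2N/n=n^{2\eta}v\mu.\tag{3.9}$$
Write each $S_l$ as its mean plus a centered term, and expand $V$. A term with $p\ge1$ centered factors has variance $\preceq(R/v)^qM^{2m}\mu^{-p}$. For unknown $g$ this follows from (3.7). For known $g$ it follows from the Cauchy–Schwarz inequality in $a'$, using (3.8) twice if $p\ge2$, and (3.8) with (3.3) if $p=1$. By (3.9),
$$\frac Nn\operatorname{Var}V\preceq\frac{M^{2m}}{\lambda^2}(R/v)^q\,v^{1-(j-1)(\tau-1)}=\frac{M^{2m}}{\lambda^2}\Theta.\tag{3.10}$$

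*Higher moments.* For independent centered variables and $p\ge2$, Rosenthal's inequality states that
$$\Big\|\sum\xi_i\Big\|_p\lesssim\Big(\sum\|\xi_i\|_2^2\Big)^{1/2}+\Big(\sum\|\xi_i\|_p^p\Big)^{1/p}.$$
Since $1/(NM)=M/(v\mu)\lesssim1/\mu$, it gives
$$\|S_l(a)\|_p\preceq M+(v/N)^{1/2}+1/N\preceq Mv^{1-\tau}.$$
Using independence and $N/n\lesssim v^\tau/\lambda$, we obtain
$$\frac Nn\|V\|_p\preceq\frac{M^m}{\lambda}(R/v)^q\,v^{\tau-j(\tau-1)}=\frac{M^m}{\lambda}\Theta.\tag{3.11}$$
Apply Rosenthal's inequality across the groups, with $p\ge1/\eta$. By (3.10) and (3.11),
$$\|\hat I(\mathbf y)-E\hat I(\mathbf y)\|_p\preceq M^m\lambda^{-1}(\Theta^{1/2}+\Theta)$$
for all $\mathbf y\in\mathbb R^m$. Minkowski's inequality transfers this bound to $\hat P$.

Only polynomially many inequalities are asserted in (3.5). For large $p$, Markov's inequality and a union bound therefore cost only a further factor $n^\eta$. The result follows from (3.4), (3.6) and Lemma 3.1. ∎

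### 3.3. Recovering the phase

**Lemma 3.3.** *Let $A$ and $A'$ be complex functions on a finite set with $\max(\|A\|,\|A'\|)=1$. Define $A_l$ and $A'_l$ by conjugation as above. Suppose that*
$$\Big|\prod_lA_l(y_l)-\prod_lA'_l(y_l)\Big|\le a$$
*for all chosen relations and all $\mathbf y$. Then $\|A-A'\|\lesssim a$.*

*Proof.* We may assume that $a$ is small and that $|A(y_*)|=1$ for some $y_*$. Put $z=A'(y_*)/A(y_*)$. Taking all $y_l=y_*$ shows that $1-a\le|z|\le1$, and that $|(z/|z|)^c-1|\le2a$ for every chosen charge $c$. An integer combination of these charges equals one, so $|z-1|\lesssim a$. Now let $y_1$ be arbitrary and keep the other arguments equal to $y_*$. ∎

*Proof of Theorem 1.1.* If $2\beta s>1$, take $\hat F=\tilde F$. Otherwise the assumptions of this section hold, and we proceed as follows.

At scale $v$, call a function $A$ on $\mathcal Y$ *admissible* if it has two properties:

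- $\|A\|$ does not exceed the largest level;
- (3.5) holds with $A$ in place of $B$, for all chosen relations and all levels $M\ge\|A\|$.

Let $\hat B_v$ be an admissible function, or zero if there is none. The conditions are semialgebraic, so the choice can be made measurably. Extend $\hat B_v$ to $\mathbb R$ by its value at the nearest grid point.

The function $B_v$ has a bounded Lipschitz constant and is $O(n^{-2})$ outside $[-n,n]$. It therefore differs from its value at the nearest grid point by $O(1/n)$. By Lemma 3.2, its restriction to $\mathcal Y$ is admissible at all scales, with probability tending to one.

On this event, let $M$ be the smallest level that bounds both $|B_v|$ and $|\hat B_v|$ on $\mathcal Y$. If $M=\delta$, the two functions differ by at most $2\delta$ there. Otherwise the larger of their norms exceeds $M/2$, and both satisfy (3.5) at level $M$. After rescaling, Lemma 3.3 applies. In either case $\|\hat B_v-B_v\|\lesssim\delta\log n$. Set
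$$\hat F=\tilde F*\phi_{v_0}+2\operatorname{Re}\sum_v\hat B_v .$$
Since $\tau<3/2$, we have $\rho^2/v_0\le n^{-4/7+1/20}=o(n^{-1/2})$.

By (2.1) in the first case, and by (2.2) and (3.2) in the second, $\|\hat F-F-E_n\|=o_P(n^{-1/2})$ uniformly over $\mathcal Q$. This gives the uniform rate for $\hat F$. The rate for $\hat\theta$ follows, since (V3) bounds $f$ below on a fixed neighborhood of $\theta$. The last assertion of Lemma 2.1 and the independence of errors and covariates give (1.2). ∎

## 4. Empirical likelihood inference about an error quantile

Put
$$u_i=\mathbf 1[\varepsilon_i\le\theta]-\gamma+f(\theta)c(T_i,X_i)\varepsilon_i,\qquad U_n=n^{-1/2}\sum u_i,\qquad W=Eu_1^2 .$$
The $u_i$ are centered, and $W>0$ because $\varepsilon$ has a density. By Theorem 1.1,
$$\hat f=n^{1/4}\big(\hat F(\hat\theta+n^{-1/4})-\hat F(\hat\theta)\big)$$
is consistent for $f(\theta)$. Let $a_i(\vartheta)=\mathbf 1[\hat\varepsilon_i\le\vartheta]+\hat fc_i\hat\varepsilon_i$, and let $\bar a(\vartheta)$ be their average. Define
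$$\hat u_i(\vartheta)=a_i(\vartheta)-\bar a(\vartheta)+\hat F(\vartheta)-\gamma$$
and
$$\hat{\mathcal R}_n(\vartheta)=\sup\Big\{\prod_{i=1}^nn\pi_i:\ \pi_i\ge0,\ \sum\pi_i=1,\ \sum\pi_i\hat u_i(\vartheta)=0\Big\}.$$
The observations are almost surely distinct, so $\hat u_i$ is the value at $Z_i$ of an estimated constraint function. The expansion asserted in Theorem 1.3 is that, for every finite $C$,
$$\sup_{|t|\le C}\Big|-2\log\hat{\mathcal R}_n(\theta+n^{-1/2}t)-\frac{(U_n+f(\theta)t)^2}{W}\Big|=o_P(1).\tag{4.1}$$

*Proof of Theorem 1.3.* By Theorem 2.2 of [10], the expansion (4.1) holds if, uniformly for bounded $t$,
$$\frac1n\sum|\hat u_i(\theta+n^{-1/2}t)-u_i|^2=o_P(1)$$
and
$$n^{-1/2}\sum\hat u_i(\theta+n^{-1/2}t)=U_n+f(\theta)t+o_P(1).$$
Lemma 2.1 and the continuity of $F$ show that $a_i(\theta+n^{-1/2}t)-\gamma-u_i$ tends to zero in empirical mean square. Both $\bar a$ and $\hat F$ tend to $\gamma$ at these arguments. This gives the first condition.

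The left side of the second condition is $n^{1/2}(\hat F(\theta+n^{-1/2}t)-\gamma)$. The condition thus follows from (1.2) and the equicontinuity of the empirical process. Taking $t=0$ in (4.1) gives the chi-square limit. ∎

The second condition also yields $n^{1/2}(\hat\theta-\theta)=-U_n/f(\theta)+o_P(1)$. Hence $\hat\theta$ is central in the terminology of [10].

## 5. The lower bound

Now let $j=j(\bar S)$. Under the assumptions of Theorem 1.2 we have $\tau>1$, $\alpha>0$ and $\Psi_j(s)<0$. The model shrinks as $s$ increases, and $s^*(j)\ge1/2$. We may therefore also assume $\tau<2+2\beta$.

Fix a large integer $L$ and redefine
$$\lambda=(\rho/h)^{1/(L+2)},\qquad v=\lambda h,\qquad w=\lambda^2h,\qquad u_l=\rho\lambda^{-l}\quad(1\le l\le L).$$
Then $u_L=w$. The number $\lambda$ is a positive power of $n$ whose exponent tends to zero as $L\to\infty$. Multiplicative constants may depend on $L$.

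### 5.1. Two hypotheses

*The design.* Divide $[0,1]$ into $\lfloor u_1^{-\tau}\rfloor$ equal intervals, and keep the central fraction $2^{-1/L}$ of each. These are the intervals of generation one. Obtain each further generation by dividing every interval into $\lfloor\lambda^\tau\rfloor$ parts and keeping the same central fraction. Call the intervals of generation $L$ *leaves*.

Let $T$ be uniform on the union of the leaves, where it has density 2. Let $X$ be independent of $T$ with density $g$.

*The prior.* Attach independent vectors $\xi$ to all these intervals, with a common smooth density supported in the unit ball. On a leaf, put $r=a_2\sum_{l\le L}u_l\xi_l$, where $\xi_l$ belongs to the interval of generation $l$ containing the leaf. Interpolate linearly between leaves, and extend by constants at the ends.

Two leaves that first separate in generation $l$ are at distance $\gtrsim u_l^\tau$, and their values differ by at most $4a_2u_l$. Thus (V2) holds for a small constant $a_2>0$.

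*The error densities.* Choose a smooth positive density $f_*$ with mean zero and exponential tails, such that $|f_*^{(p)}|\lesssim f_*$ for every $p$. Let it be constant near its $\gamma$-quantile $\theta_*$. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one near zero. Define
$$\zeta(y)=-\mathrm i\,v^{2+\beta}\frac{d^2}{dy^2}\Big[\chi\Big(\frac{y-\theta_*}{w}\Big)e^{\mathrm i(y-\theta_*)/v}\Big],\qquad f_\varphi=f_*+\operatorname{Re}(e^{\mathrm i\varphi}\zeta).$$
We have $\int\zeta=\int y\zeta(y)\,dy=0$, $|\zeta|\lesssim v^\beta$ and $|\zeta'|\lesssim v^{\beta-1}$, with constants that do not depend on $L$. Thus $f_\varphi$ satisfies (V3) for large $K$ and $n$. Since $\int_{-\infty}^{\theta_*}\zeta=v^{1+\beta}$, its $\gamma$-quantile is
$$\theta_*-v^{1+\beta}(\cos\varphi+o(1))/f_*(\theta_*).\tag{5.1}$$

The charges of the relations in $\bar S$ of length less than $j$ generate a proper subgroup of $\mathbb Z$. Choose $\varphi_*\notin2\pi\mathbb Z$ with $e^{\mathrm ic\varphi_*}=1$ for all these charges $c$. The two hypotheses use the prior above, with $\varphi=0$ and $\varphi=\varphi_*$.

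### 5.2. Bounds on the likelihood ratios

Condition on the indices. Since $\tau<2+2\beta$, the number $nw^\tau$ is a positive power of $n$. We may thus assume that every leaf contains at most $N\asymp nw^\tau$ observations. Put
$$\kappa=v^{2\beta}w,\qquad\mu=N\kappa\asymp h^{\tau-1}\lambda^{2\tau+2+2\beta}.\tag{5.2}$$
For large $L$ we have $\mu\to0$.

The data in different intervals of generation one are independent. Fix one such interval, which contains $O(nu_1^\tau)$ observations. Sums and products below run over these observations. Under a reference law $P_*$, let $X_i$ and $Y_i$ be independent with densities $g$ and $f_*$. The likelihood ratio of hypothesis $\varphi$ is
$$\Lambda_\varphi=E_r\prod_i(1+W_i),\qquad1+W_i=\frac{f_\varphi(Y_i-r(T_i)^\top X_i)}{f_*(Y_i)},$$
where $E_r$ denotes expectation under the prior.

For a coefficient value $a$, write $W=W'(a)+W''_\varphi(a)$ with
$$W'(a)=f_*(Y-a^\top X)/f_*(Y)-1.$$
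Both terms are centered under $P_*$, with $|W'|\lesssim u_1$ and $|W''_\varphi|\lesssim v^\beta$. For large $n$, the first vanishes when $Y$ lies in a fixed neighborhood of $\theta_*$, and the second vanishes outside it. Moreover,
$$E_*|W''_\varphi(a)W''_{\varphi'}(a')|\lesssim\kappa\,\pi(a-a'),\qquad\pi(a)=P(|a^\top X|\le2w).\tag{5.3}$$
For independent draws $r,r'$ from the prior, set
$$\Omega(r,r')=\sum_i\big[u_1^2+\kappa\,\pi(r(T_i)-r'(T_i))\big].$$

**Lemma 5.1.** *For large $L$, we have $E\exp(\lambda\Omega)\lesssim1$.*

*Proof.* First, $\sum_iu_1^2\lesssim nu_1^{\tau+2}=\lambda^{-\tau-2}$. For $x\in S$, let $C_x$ count the leaves in the fixed interval on which $|(r-r')^\top x|\le2w$. By Jensen's inequality, it suffices to bound $E\exp(\lambda\mu C_x)$ uniformly in $x$.

Consider the corresponding count within an interval of generation $l$. Let $1+A_l$ be the supremum of its exponential moment at $\lambda\mu$, given the variables of all earlier generations. Then $A_L\lesssim\lambda\mu$.

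For $l<L$, the count vanishes unless the contribution of generations $1,\dots,l$ to $(r-r')^\top x$ is $O(u_{l+1})$. Since $|x|$ is bounded below, this event has conditional probability $O(1/\lambda)$. The children of the interval are conditionally independent, so
$$A_l\lesssim\lambda^{-1}\big((1+A_{l+1})^{\lambda^\tau}-1\big)\lesssim\lambda^{\tau-1}A_{l+1},$$
provided $\lambda^\tau A_{l+1}\le1$. By induction and (5.2),
$$A_l\lesssim\lambda^{(\tau-1)L}\lambda\mu\lesssim\rho^{\tau-1}\lambda^{2\tau+3+2\beta}.$$
For large $L$ this is $o(\lambda^{-\tau})$. That justifies the proviso at every step and proves the lemma. ∎

**Lemma 5.2.** *For large $L$, the probability $P_*(\Lambda_0<1/2)$ is negligible.*

*Proof.* Put $z=\lambda^{-1/3}$, so that $z\ge\max(u_1,v^\beta)$. Let $p$ be even. Take independent draws $r^1,\dots,r^p$ from the prior, with corresponding variables $W_i^1,\dots,W_i^p$. Expanding the products gives
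$$E_*(\Lambda_0-1)^p=E\sum_{(J_i)}\prod_iE_*\prod_{k\in J_i}W_i^k ,$$
where the sum runs over families of subsets $J_i$ whose union is $\{1,\dots,p\}$. Singletons contribute zero. If $J$ contains distinct $k$ and $k'$, the disjointness of supports and (5.3) give
$$\Big|E_*\prod_{l\in J}W_i^l\Big|\lesssim z^{|J|-2}\big[u_1^2+\kappa\,\pi(r^k(T_i)-r^{k'}(T_i))\big].$$
Every family in the sum has $\sum|J_i|\ge p$. Extract a factor $z^p$ and then drop the restriction on the union. This yields
$$E_*(\Lambda_0-1)^p\le z^p\,E\exp\Big(C_pz^{-2}\sum_{k<k'}\Omega(r^k,r^{k'})\Big).$$
Since $z^{-2}=o(\lambda)$, the last expectation is bounded by Hölder's inequality and Lemma 5.1. As $p$ is arbitrary, Markov's inequality completes the proof. ∎

**Lemma 5.3.** *Let $L$ be large, and let the fixed interval contain $D_1$ leaves. Then*
$$E_*(\Lambda_0-\Lambda_{\varphi_*})^2\lesssim D_1\,\mu^j(v/u_1)^q .$$

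*Proof.* Let $\varphi,\varphi'\in\{0,\varphi_*\}$. The moment $E_*\Lambda_\varphi\Lambda_{\varphi'}$ is the expectation, over $r$ and $r'$, of a product over the leaves. A leaf with $N'\le N$ observations and coefficient values $a,a'$ contributes $(\Gamma+\Gamma_{\varphi\varphi'})^{N'}$, where
$$\Gamma=1+E_*W'(a)W'(a'),\qquad\Gamma_{\varphi\varphi'}=E_*W''_\varphi(a)W''_{\varphi'}(a').$$
Let $G_{\varphi\varphi'}$ be the average of this contribution over the two prior variables attached to the leaf. We claim that
$$E|G_{\varphi\varphi'}-G_{00}|\lesssim\mu^j(v/u_1)^q.\tag{5.4}$$

The Fourier transform of $\zeta$ has negligible $L_2$-norm outside the set $\{|v\omega-1|\le\lambda^{-1/2}\}$. By Parseval's identity, up to a negligible term,
$$\Gamma_{\varphi\varphi'}=\operatorname{Re}\Big[e^{\mathrm i(\varphi-\varphi')}\iint e^{-\mathrm i\omega(a-a')^\top x}g(x)\,dx\,\Pi(d\omega)\Big],\tag{5.5}$$
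where $\Pi$ is a positive measure on that set with mass $O(\kappa)$.

By the theorems of Plancherel and Minkowski, the right side has $L_2$-norm $O(\kappa v^{q/2})$ as a function of $a-a'$. The variables of generation one give $a-a'$ a density that is $O(u_1^{-q})$. Hence
$$E\Gamma_{\varphi\varphi'}^2\lesssim\kappa^2(v/u_1)^q .$$

Expand $(\Gamma+\Gamma_{\varphi\varphi'})^{N'}$ by the binomial theorem. We have $N|\Gamma-1|\lesssim Nu_1^2\to0$ and $N|\Gamma_{\varphi\varphi'}|\lesssim\mu$. The terms of degree at least $j$ in $\Gamma_{\varphi\varphi'}$ therefore sum to $O(\mu^{j-2}N^2\Gamma_{\varphi\varphi'}^2)$. Their expectation obeys the bound in (5.4).

Now consider a degree $k<j$. By (5.5), $\Gamma_{\varphi\varphi'}^k$ is, up to a negligible term, an average over $\sigma\in\{-1,1\}^k$ of integrals of
$$\exp\Big(\mathrm i(\varphi-\varphi')\sum_l\sigma_l\Big)\exp\Big(-\mathrm i(a-a')^\top\sum_l\sigma_l\omega_lx_l\Big).$$
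If $\sigma$ is the sign pattern of a relation in $\bar S$, the first factor equals one. Such terms cancel in $G_{\varphi\varphi'}-G_{00}$.

For any other $\sigma$, compactness gives $|\sum\sigma_l\omega_lx_l|\gtrsim1/v$. As a function of the leaf variable $\xi$, the second factor then oscillates with frequency $\gtrsim w/v=\lambda$. All derivatives of $\Gamma^{N'-k}$ with respect to $\xi$ are bounded, because those of $\Gamma$ are $O(u_1^2)$. Repeated integration by parts against the smooth density of $\xi$ shows that these terms are negligible. This proves (5.4).

Let $\Xi$ be the conditional expectation of $e^{C\Omega}$ given the variables of generations $1,\dots,L-1$, for a large constant $C$. By (5.3), any product of factors $G$ over distinct leaves lies between 0 and $\Xi$, and each single factor is bounded. Telescoping gives
$$|E_*\Lambda_\varphi\Lambda_{\varphi'}-E_*\Lambda_0^2|\le\sum_{\text{leaves}}E\big[\,|G_{\varphi\varphi'}-G_{00}|\,\Xi\,\big].$$
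Lemma 5.1 and Jensen's inequality give $E\Xi^{\lambda/C}\lesssim1$, so $E[\Xi\,\mathbf 1[\Xi>2]]$ is negligible. The result now follows from (5.4). ∎

*Proof of Theorem 1.2.* Split the squared Hellinger distance according to whether $\Lambda_0\ge1/2$. This gives
$$E_*\big(\Lambda_0^{1/2}-\Lambda_{\varphi_*}^{1/2}\big)^2\le2E_*(\Lambda_0-\Lambda_{\varphi_*})^2+\big(E_*(\Lambda_0-\Lambda_{\varphi_*})^2\,P_*(\Lambda_0<1/2)\big)^{1/2}.$$
Sum over the intervals of generation one, which contain $O(w^{-\tau})$ leaves in total. By Lemmas 5.2 and 5.3, the conditional squared Hellinger distance between the hypotheses is at most a multiple of
$$w^{-\tau}\mu^j(v/u_1)^q\lesssim h^{-\Psi_j(s)}\lambda^{j(2\tau+2+2\beta)+2q}.$$
Since $\Psi_j(s)<0$, this tends to zero when $L$ is large.

The indices have the same law under both hypotheses, so the total variation distance between the two mixtures tends to zero. By (5.1), their quantiles differ by an amount of order $v^{1+\beta}=\lambda^{1+\beta}n^{-1/2}$. Choose $\eta>0$ with $n^\eta=o(\lambda^{1+\beta})$.

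An estimator defines a test by selecting the nearer of the two quantiles. The two error probabilities of this test sum to at least $1-o(1)$. Under at least one mixture, the estimator therefore errs by more than $n^{-1/2+\eta}$ with probability at least $1/2-o(1)$. Both priors are supported on $\mathcal Q$, which proves the theorem. ∎
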